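# Optimal portfolio trading beyond convexity: polynomial and NP-hard regions of the second-order autoregressive price model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the quadratic programming (QP) problem of minimizing expected execution cost under second-order autoregressive price dynamics, with a positive diagonal impact matrix and one-directional orders. The cost matrix is known to be positive definite when the autoregressive coefficients satisfy $|u|+|v|\le 1$. We give the exact region in which it is positive definite for every horizon. We then determine the complexity of the QP problem for every fixed rational pair $(u,v)$ outside the segment $v=-1$, $0<|u|<2$, which is left open. Although it may be nonconvex, the problem is solvable in polynomial time for every model with a characteristic root equal to one and for every explosive model. For every stable model outside the convex region, exact solution is NP-hard, even for one asset, when the number of market factors is part of the input.

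*Keywords:* optimal trading; execution cost; autoregressive behavior; nonconvex quadratic programming; copositive matrices; computational complexity

## 1. Introduction and motivation

A large order moves the price against the trader, so it is usually executed in pieces. Choosing these pieces is the optimal trading problem of Bertsimas and Lo (1998), Bertsimas et al. (1999), and Almgren and Chriss (2000). Singh and Dharmaraja (2017) let the price of the $n$th asset depend on its last two values, with coefficients $u_n$ and $v_n$ (the AR(2) model), and obtained a QP problem. Their Theorem 1 states that the cost matrix is positive definite whenever the impact matrix is diagonal with positive diagonal entries. The purpose of that theorem is computational, since it makes the QP problem convex.

The theorem is printed without a condition on $(u_n,v_n)$. Its proof, however, uses $z\mapsto u_nz+v_nz^2$ as a self-map of the unit disc, which requires $|u_n|+|v_n|\le1$. Section 5 shows that some condition is necessary. It is therefore natural to ask for which coefficients the problem is convex, and for which it can be solved efficiently.

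The first question belongs to a well-developed theory. Alfonsi et al. (2012) related the regularity of a linear impact model to positive definiteness of its kernel. Alfonsi et al. (2016) characterized the positive definite matrix-valued kernels by Fourier transforms. Abi Jaber et al. (2024) and Yinjun-Wang and Udell (2026) gave further sufficient conditions for convexity with cross-impact. These results concern the convex case. Nonconvex execution problems have been treated numerically by Curato et al. (2017) and by a Lagrangian method by Chen et al. (2014).

For one asset, the QP problem minimizes a quadratic function over a simplex. That problem is NP-hard in general (Motzkin and Straus, 1965), even with one negative eigenvalue (Chen and Xia, 2026). Structure can make nonconvex problems easier. Del Pia and Khajavirad (2026) solved box-constrained problems on forests in polynomial time, and Blekherman et al. (2026) found new cases in which a semidefinite relaxation on the simplex is exact. The hardness proofs just cited choose the Hessian to suit the instance. In the trading problem the Hessian is a dense Toeplitz matrix prescribed by two numbers, and we know of no earlier complexity classification for it.

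In this paper, we answer the first question completely and the second apart from one line segment. Theorem 1 gives the convex region by the classical Fourier argument. The main result is Theorem 2, which shows that for fixed rational coefficients the polynomial region is much larger than the convex one. It contains all explosive models and the whole line $u+v=1$, on which price changes follow a first-order autoregression. For stable models, on the other hand, the problem is NP-hard as soon as convexity fails at some horizon. Thus, for stable models, no reformulation yields an exact polynomial algorithm beyond the convex region unless P = NP.

The paper is organized as follows. Section 2 formulates the problem, and Section 3 treats convexity. Section 4 proves the classification. Section 5 gives numerical illustrations, and Section 6 concludes. Two lemmas are proved in the appendices.

## 2. Optimal portfolio trading problem

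Let $S_t$ and $P_t$ be the vectors of trades and execution prices of $N$ assets, and let $X_t$ be a vector of $M$ market factors. The AR(2) portfolio price model is
$$P_t=UP_{t-1}+VP_{t-2}+AS_t+BX_t+\epsilon_t,\qquad X_t=CX_{t-1}+\eta_t ,$$
where $U=\operatorname{diag}(u_n)$, $V=\operatorname{diag}(v_n)$, the noises have mean zero, and $P_0,P_{-1},X_1$ are known. Throughout, $A$ is diagonal with entries $a_{nn}>0$.

The order in asset $n$ must be completed by time $T_n\le T$, and no trade may have the opposite sign to that order. The *QP problem* is to minimize, over deterministic strategies satisfying these constraints,
$$E\Big(\sum_{t=1}^T P_t'S_t\Big)=W'S+S'QS ,$$
where $W$ lists the expected prices in the absence of trading.

For one pair $(u,v)$ we write
$$q=-v,\qquad p=1-q,\qquad L_0=1,\quad L_1=u,\quad L_t=uL_{t-1}-qL_{t-2}.$$
The *characteristic roots* are the roots of $\lambda^2-u\lambda+q$. The pair is *stable* if both have modulus less than one, and *explosive* if one has modulus greater than one. Both roots lie in the closed unit disc exactly when $|u|\le1+q$ and $q\le1$.

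Define the kernel $h(0)=2$ and $h(t)=L_{|t|}$ for $t\ne0$. Let $H=[h(s-t)]$, and let $H_J$ be its principal submatrix on a finite set $J$ of integer dates. The matrix $Q$ is, up to a permutation, block diagonal with blocks $\frac12a_{nn}H_{\{1,\dots,T\}}$, formed from the pairs $(u_n,v_n)$.

After dividing by $a_{nn}$ and changing the sign of sell orders, the QP problem splits into $N$ problems of the form
$$\text{(P)}\qquad \min\ F(x)=w'x+\tfrac12x'Hx\quad\text{subject to}\quad x\in\mathbb R^T,\ \ x\ge0,\ \ \mathbf 1'x=m,$$
where $m>0$, $\mathbf 1$ is the all-ones vector, and $T$ now denotes the deadline of the asset.

In complexity statements, the pairs $(u_n,v_n)$ belong to a fixed finite set of rational pairs. All other data, including $N$ and $M$, form the input. Horizons are written in unary and the remaining numbers in binary.

**Remark 1.** Every rational $w$ occurs in (P). Take $N=1$, $A=1$, $M=T$, $P_0=P_{-1}=0$, and $X_1=e_1$. Let $C$ be the nilpotent shift, so that $E X_t=e_t$. Let the $t$th entry of $B$ be $w_t-uw_{t-1}-vw_{t-2}$, with $w_0=w_{-1}=0$. Adding a constant to $w$ does not change the optimal strategies, so the expected prices may be taken positive.

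## 3. Convexity of the cost of execution

For $x\in\mathbb R^T$, put $Y_t=\sum_{s\le t}L_{t-s}x_s$ for $1\le t\le T$, and $Y_t=0$ otherwise. Then $x_t=Y_t-uY_{t-1}+qY_{t-2}$ for $1\le t\le T$, and
$$\tfrac12x'Hx=\sum_t x_tY_t=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(\omega)\Big|\sum_tY_te^{it\omega}\Big|^2d\omega,\qquad \psi(\omega)=1-u\cos\omega+q\cos2\omega. \tag{1}$$
In particular, $H_{\{1,\dots,T\}}$ is congruent to the symmetric Toeplitz matrix $G_T$ with first row $(2,-u,q,0,\dots,0)$. Define
$$\mathcal C=\{v\ge-\tfrac13,\ |u|+v\le1\}\ \cup\ \{v\le-\tfrac13,\ u^2\le-8v(1+v)\}.$$

**Theorem 1.** *Let $A$ be diagonal with positive diagonal entries. Then $Q$ is positive definite for every $T$ if and only if $(u_n,v_n)\in\mathcal C$ for all $n$. If $(u,v)\notin\mathcal C$, then $F$ is nonconvex on the feasible set of* (P) *for all large $T$.*

*Proof.* With $c=\cos\omega$ we have $\psi=2qc^2-uc+p$. Nonnegativity at $c=\pm1$ means $|u|\le1+q$. This is sufficient for $\psi\ge0$ when $q\le0$, by concavity. It is also sufficient when $0<q\le1/3$, since then
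$$\psi\ge(1-|c|)(p-2q|c|)\ge0.$$
If $q>1/3$ and $|u|\le1+q$, the vertex $u/(4q)$ lies in $(-1,1)$, so $\psi\ge0$ is equivalent to $u^2\le8qp$. The last inequality implies $|u|\le1+q$, because $(1+q)^2-8qp=(1-3q)^2$. Hence $\psi\ge0$ exactly on $\mathcal C$. As $\psi$ has finitely many zeros in $[-\pi,\pi]$, (1) gives positive definiteness there.

Otherwise $\psi(\omega_0)<0$ for some $\omega_0\in(0,\pi)$. Take
$$\sum_tY_tz^t=(1-z)\sum_{t=1}^k\cos(t\omega_0)z^t,\qquad T\ge k+3.$$
The corresponding $x$ satisfies $\mathbf 1'x=0$. By (1) and Fejér's theorem, $x'Hx/k\to|1-e^{i\omega_0}|^2\psi(\omega_0)<0$. ∎

**Remark 2.** The condition $\psi\ge0$ is the classical positive real condition; compare Ljung (1977) and Alfonsi et al. (2016). Theorem 1 only makes it explicit for this model. The region $\mathcal C$ strictly contains $\{|u|+|v|\le1\}$.

## 4. Optimal portfolio trading problem without convexity

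Consider the sets
$$\mathcal H=\{-1<v<-\tfrac13,\ \ -8v(1+v)<u^2<(1-v)^2\}\ \cup\ \{u=v-1,\ \ -\tfrac12<v<-\tfrac13\},$$
$$\mathcal O=\{v=-1,\ \ 0<|u|<2\}.$$
The first part of $\mathcal H$ consists precisely of the stable pairs outside $\mathcal C$.

**Theorem 2.** *Fix a finite set $\Pi$ of rational pairs. Consider the QP problem with a positive diagonal impact matrix and with all $(u_n,v_n)\in\Pi$.*

*(a) If $\Pi$ does not meet $\mathcal H\cup\mathcal O$, an exact global optimum can be computed in polynomial time. The degree of the polynomial may depend on $\Pi$.*

*(b) If $\Pi$ meets $\mathcal H$, it is NP-hard to decide whether the optimal cost is at most a given rational number. This holds already for $N=1$, with $M=T$ market factors.*

The proof rests on three propositions. The two algorithms use a standard second-order property of optimization over the simplex; compare Scozzari and Tardella (2008). Call $J$ *regular* if $d'Hd>0$ for every nonzero $d$ supported in $J$ with $\mathbf 1'd=0$.

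**Lemma 1.** *Problem* (P) *has an optimal solution with regular support. It can be solved in polynomial time from any polynomial-size list of sets that includes this support.*

*Proof.* Choose an optimal $x$ with minimal support $J$. Suppose that $d\ne0$ is supported in $J$, with $\mathbf 1'd=0$ and $d'Hd\le0$. Both $x+\tau d$ and $x-\tau d$ are feasible for small $\tau$, so optimality forces $F$ to be constant on this line. Moving along it until a coordinate vanishes contradicts minimality. Thus $J$ is regular.

By regularity, the system $H_Jx_J+w_J=\lambda\mathbf 1$, $\mathbf 1'x_J=m$ is nonsingular, and $x$ solves it. Solve this system for each listed set for which it is nonsingular, and retain the cheapest nonnegative solution. ∎

### 4.1. Models with sparse optimal strategies

**Proposition 1.** *Let $(u,v)$ be explosive, or let $|u|=1+q$ with $1/2\le q\le1$. Then the size of a regular set is bounded by a constant depending only on $(u,v)$. Hence, for rational $(u,v)$, problem* (P) *is solvable in polynomial time.*

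*Proof.* The vector $e_s-e_t$ shows that distinct dates $s,t$ of a regular set satisfy $L_{|s-t|}<2$.

Suppose the roots are real, with $|\lambda_1|\ge|\lambda_2|$. Then $L_{2k}=\sum_{j=0}^{2k}\lambda_1^{2k-j}\lambda_2^j$. If $\lambda_1\lambda_2\ge0$, this is at least $\lambda_1^{2k}$. Otherwise
$$L_{2k}=\frac{|\lambda_1|^{2k+1}+|\lambda_2|^{2k+1}}{|\lambda_1|+|\lambda_2|}\ge\tfrac12\lambda_1^{2k}.$$
When $|u|=1+q$ and $q>0$, we have $L_{2k}=1+q+\dots+q^{2k}$. So in the explosive case, and also when $|u|=1+q$ with $q>1/2$, there is $k_0$ such that $L_k\ge2$ for all even $k\ge k_0$. A regular set then has at most $k_0$ dates of each parity.

Suppose the roots are nonreal, equal to $\rho e^{\pm i\theta}$ with $\rho>1$. Then
$$L_k=\rho^k(\cos k\theta+\cot\theta\,\sin k\theta).$$
Choose $n$ so that $\cos\phi+\cot\theta\sin\phi\ge1/2$ for $|\phi|\le2\pi/n$, and choose $k_0$ with $\rho^{k_0}\ge4$. Divide the circle into $n$ equal arcs. Two dates of a regular set whose angles $t\theta$ lie in the same arc differ by less than $k_0$. The set therefore has at most $nk_0$ dates.

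It remains to treat $q=1/2$ and $|u|=3/2$. Here $L_k=2-2^{-k}$ for even $k\ge2$. Let $t_1<t_2<t_3<t_4$ have the same parity, and put
$$\alpha=2^{t_1-t_2},\qquad \beta=2^{t_2-t_3}\le\tfrac14,\qquad \gamma=2^{t_3-t_4}.$$
On the vectors $e_{t_1}+\alpha e_{t_2}$ and $e_{t_4}+\gamma e_{t_3}$, the form $H-2\,\mathbf 1\mathbf 1'$ has the negative definite matrix
$$-2\begin{pmatrix}\alpha^2&2\alpha\beta\gamma\\2\alpha\beta\gamma&\gamma^2\end{pmatrix}.$$
Their span contains a nonzero vector with zero sum. Hence a regular set has at most three dates of each parity. Lemma 1 completes the proof. ∎

### 4.2. Models with a unit root

For the remaining models on the line $u+v=1$, we do not bound the size of the support. Instead, we show that only polynomially many supports need to be examined.

**Proposition 2.** *Let $u=1+q$ with $q\in(0,1)$ rational. A list of $O(T^5)$ sets that includes every regular support of an optimal solution can be computed in polynomial time. Hence* (P) *is solvable in polynomial time.*

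*Proof.* Assume $T\ge2$, and write $[k]=\{1,\dots,k\}$. Since $L_t=(1-q^{t+1})/p$,
$$H=I-K+p^{-1}\mathbf 1\mathbf 1',\qquad K_{st}=q^{|s-t|+1}/p .$$
The inverse $R=K^{-1}$ is $1/(q(1+q))$ times the tridiagonal matrix with diagonal $(1,1+q^2,\dots,1+q^2,1)$ and off-diagonal entries $-q$ (Kac et al., 1953). Thus $R$ is positive definite, its off-diagonal entries are nonpositive, and $R\mathbf 1>0$.

Let $E_J$ be the diagonal indicator matrix of $J$. If $x$ is optimal with support $J$, there is $\lambda$ such that $w+(I-K)x\ge\lambda\mathbf 1$, with equality on $J$. With $y=Kx+\lambda\mathbf 1$, this reads $x=(y-w)^+$. Consequently,
$$Ry=\lambda R\mathbf 1+E_J(y-w),\qquad J=\{t:y_t>w_t\}. \tag{2}$$

Let $\mathcal F_k$ consist of the sets $J\subseteq[k]$ with the following two properties.

1. The block $(R-E_J)_{[k]}$ is positive definite.
2. Some $(y,\lambda)\in\mathbb R^T\times\mathbb R$ satisfies the first $k$ rows of the equation in (2), with $J=\{t\le k:y_t>w_t\}$.

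Put $\mathcal F_0=\{\emptyset\}$.

*Step 1: the families are small.* Let $J,\tilde J\in\mathcal F_k$ have witnesses $(y,\lambda)$ and $(\tilde y,\tilde\lambda)$, labeled so that $\lambda\ge\tilde\lambda$. Put $z=y-\tilde y$. For $j\le k$,
$$(Rz)_j=(\lambda-\tilde\lambda)(R\mathbf 1)_j+(y_j-w_j)^+-(\tilde y_j-w_j)^+\ \ge\ (E_{\tilde J}z)_j .$$
Suppose that $t\in J\setminus\tilde J$ and $t>1$. Then $z_t>0$, and the first $t-1$ inequalities give
$$(R-E_{\tilde J})_{[t-1]}\,z_{[t-1]}\ge0.$$
A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse (Berman and Plemmons, 1994). Hence $z_s\ge0$ for all $s<t$, and no element of $\tilde J\setminus J$ precedes $t$.

The members of $\mathcal F_k$ are therefore strongly separated in the sense of Leclerc and Zelevinsky (1998). In particular, on three dates $t_1<t_2<t_3$, the traces $\{t_1,t_3\}$ and $\{t_2\}$ cannot both occur. By the lemma of Sauer (1972) and Shelah (1972), a family of subsets of $[k]$ that shatters no three-element set has at most $1+k+\binom k2$ members.

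*Step 2: the families can be listed.* Membership in $\mathcal F_k$ is decided by a definiteness test and a linear feasibility problem with some strict inequalities. Both take polynomial time. If $J\in\mathcal F_{k+1}$, then $J\cap[k]\in\mathcal F_k$. So $\mathcal F_{k+1}$ is found by testing the two extensions of each member of $\mathcal F_k$. Reversing time gives analogous families on the final dates, with the same bounds.

*Step 3: the optimal support splits.* Let $J$ be a regular support of an optimal solution. Then $(I-K)_J$ has at most one nonpositive eigenvalue. Let $Z$ be the matrix with columns $e_t$, $t\in J$. The two Schur complements of
$$\begin{pmatrix}I&-Z'\\-Z&R\end{pmatrix}$$
are $(I-K)_J$ and $R-E_J$, and both diagonal blocks are positive definite. Hence $R-E_J$ also has at most one nonpositive eigenvalue.

Let $k\ge0$ be the largest index for which $(R-E_J)_{[k]}$ is positive definite. By (2), $J\cap[k]\in\mathcal F_k$. If $k\le T-3$, the block of $R-E_J$ on $\{k+3,\dots,T\}$ is positive definite. Otherwise this block and the block on $[k+1]$ would each supply a nonzero vector of nonpositive value. The two blocks are not coupled, so these vectors would span a two-dimensional nonpositive subspace.

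Thus $J$ is the union of a member of $\mathcal F_k$, a subset of $\{k+1,k+2\}$, and a member of a time-reversed family. There are $O(T\cdot T^2\cdot T^2)$ such unions. ∎

### 4.3. NP-hard models

A symmetric matrix $K$ is *strictly copositive* if $x'Kx>0$ for every nonzero $x\ge0$. In Proposition 3 and Lemma 2, $h$ denotes a general kernel and $H=[h(s-t)]$.

**Proposition 3.** *Let $h:\mathbb Z\to\mathbb Q$ be even and computable in time polynomial in $|t|$. Assume that $h(0)>0$, that $h$ has infinite support, and that $|h(t)|\le c_0\rho^{|t|}$ with $\rho<1$. Suppose that some $H_J$ is strictly copositive but not positive semidefinite. Then, for every fixed rational $\kappa\ge0$, the decision version of* (P) *with kernel $h(t)+\kappa(-1)^t$ is NP-hard.*

The proof needs a block of dates that has two optimal states with different traded volumes.

**Lemma 2.** *Under the assumptions of Proposition 3, there are a finite set $J$, vectors $z^+,z^-\in\mathbb R^J_+$, an integer $c_1$, and a function*
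$$\varphi(x)=\tfrac12x'H_Jx+(\text{affine function of }x)$$
*with the following properties. The vectors and coefficients are algebraic. We have $\varphi\ge0$ on $\mathbb R^J_+$ and $\varphi(z^\pm)=0$. The volumes $m_\pm=\mathbf 1'z^\pm$ satisfy $m_->0$ and $m_+-m_-=1$. Finally,*
$$\min_\pm|\mathbf 1'x-m_\pm|\le c_1\sqrt{\varphi(x)}\qquad\text{for all }x\ge0. \tag{3}$$

*Proof.* See Appendix A.

*Proof of Proposition 3.* We reduce from Subset Sum, a device introduced into quadratic programming by Sahni (1974). Let $k_1,\dots,k_n$ be positive integers with sum $k$, and let $k_0\in[0,k]$ be the integer target.

Translate $J$ into the positive integers. For an even $\Lambda>\max J$, consider the blocks $J+i\Lambda$, $i=1,\dots,n$, and take $T=n\Lambda+\max J$. Put
$$m=km_-+k_0,\qquad \chi_\pm=\sum_{t\in J}(-1)^tz_t^\pm,\qquad \chi=k\chi_-+k_0(\chi_+-\chi_-).$$
For $x\ge0$ supported on the blocks, with $i$th block $x^{(i)}$ and $\mathbf 1'x=m$, define
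$$\Psi(x)=\sum_{i=1}^nk_i^2\,\varphi(x^{(i)}/k_i)+\frac\kappa2\Big(\sum_t(-1)^tx_t-\chi\Big)^2 .$$

If a subset of the $k_i$ sums to $k_0$, take $x^{(i)}=k_iz^+$ on that subset and $x^{(i)}=k_iz^-$ elsewhere. This point is feasible and has $\Psi=0$.

Suppose that no subset sums to $k_0$. By (3), the volume of block $i$ lies within $c_1\sqrt{\Psi(x)}$ of $k_im_-+k_i\varepsilon_i$ for some $\varepsilon_i\in\{0,1\}$. Summing over the blocks gives
$$1\le\Big|k_0-\sum_ik_i\varepsilon_i\Big|\le nc_1\sqrt{\Psi(x)}.$$
Hence $\Psi\ge\delta:=(nc_1)^{-2}$ at every such $x$.

Up to a constant, $\Psi$ is an objective of the form (P) with kernel $h(t)+\kappa(-1)^t$, except that the terms of $h$ between different blocks are missing. These terms total at most $c_0m^2\rho^{\Lambda-\max J}$ in absolute value. A choice $\Lambda=O(1+\log(nk))$ makes this at most $\delta/10$.

Now replace $x$ by $mx$ and divide the objective by $m^2$, so that the order size becomes one. Approximate the linear coefficients and the constant by rationals, with total error at most $\delta/(10m^2)$ on the simplex. Only fixed algebraic numbers have to be approximated, so this takes polynomial time.

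At each date outside the blocks, choose $w_t$ larger than every block coefficient by more than $2(c_0+\kappa)$. The partial derivative at such a date exceeds that at any block date throughout the simplex. Hence no optimal solution trades there.

With the constant included, the optimal value is at most $\delta/(5m^2)$ in the first case and at least $4\delta/(5m^2)$ in the second. A rational threshold between these values completes the reduction. ∎

A negative eigenvalue alone does not suffice for hardness, as Propositions 1 and 2 indicate. Copositivity is what prevents a single block from absorbing the whole order. The next lemma supplies it for every stable nonconvex model, including those whose kernel changes sign.

**Lemma 3.** *Let $1/3<q<1$ and $8qp<u^2<(1+q)^2$. For the AR(2) kernel, some $H_J$ is strictly copositive but not positive semidefinite.*

*Proof.* See Appendix B.

*Proof of Theorem 2.* (a) It suffices to solve (P) for each pair in $\Pi$. Explosive pairs are covered by Proposition 1. Pairs in $\mathcal C$ are covered by Theorem 1, since rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980).

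Every other pair satisfies $1/3<q\le1$ and $8qp<u^2\le(1+q)^2$. If $u^2<(1+q)^2$, the pair lies in $\mathcal H\cup\mathcal O$. If $|u|=1+q$ and $q\ge1/2$, Proposition 1 applies. If $u=1+q$ and $q<1/2$, Proposition 2 applies. The remaining pairs form the second part of $\mathcal H$.

(b) By Remark 1, it suffices to prove that (P) is NP-hard. For a stable pair in $\mathcal H$, the kernel decays exponentially. Its support is infinite, because $q\ne0$ and the recursion can be run backward. Lemma 3 and Proposition 3 with $\kappa=0$ give the result.

Finally, let $u=-(1+q)$ with $1/3<q<1/2$. Then $h(t)=\tilde h(t)+(-1)^t/p$, where
$$\tilde h(0)=\frac{1-2q}{p}>0,\qquad \tilde h(t)=-\frac qp(-q)^{|t|}\quad(t\ne0).$$
We verify the hypothesis of Proposition 3 for $\tilde h$.

If $q^2>1-2q$, then $\tilde h(1)>\tilde h(0)$, and $J=\{0,1\}$ has the required properties. Otherwise, the negative entries in any row of a finite principal submatrix have absolute sum less than
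$$\frac{2q^3}{p(1-q^2)}\le\tilde h(0).$$
So every such submatrix is strictly copositive. Moreover, $\sum_t(-1)^t\tilde h(t)=(1-3q)/p^2<0$, so the alternating vector on a long interval has negative value. Proposition 3 with $\kappa=1/p$ completes the proof. ∎

**Remark 3.** The reduction uses large integers and a number of factors that grows with $T$. We claim neither hardness of approximation nor hardness for fixed $M$.

**Remark 4.** Part (b) extends to the stochastic dominance problem of Singh and Dharmaraja (2017). When the noise is zero, its extra constraint says that the cost does not exceed that of the naive strategy. Every optimum of the QP problem satisfies this constraint.

**Remark 5.** Proposition 3 is not restricted to second-order dynamics. Let $h\ge0$ satisfy the assumptions in its first two sentences. Then every $H_J$ is strictly copositive. Hence, unless P = NP, problem (P) with kernel $h$ is solvable in polynomial time if and only if every $H_J$ is positive semidefinite.

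## 5. Numerical illustrations

Take the stable pair $(u,v)=(7/4,-4/5)$, with $N=1$, $A=1$, and $T=3$. Then $L_2=181/80$, and $S=(1,0,-1)'$ gives $S'QS=-21/80$. So a positive diagonal impact matrix alone does not make $Q$ positive definite.

With $m=1$ and $w=(0,1,0)'$, trading everything at the first date and trading everything at the last date are both strict local minima, of cost $1$. Their average costs $341/320$.

Table 1 applies Theorems 1 and 2 to several pairs. The second row rounds the two significant coefficients in Table 1 of Singh and Dharmaraja (2017). The last four rows show that complexity is not monotone in $u$.

**Table 1.** Classification of selected coefficient pairs

| $(u,v)$ | Dynamics | Convex for all $T$ | Exact solution |
|---|---|---|---|
| $(0.5,\ 0.5)$ | unit root | yes | polynomial |
| $(1.12,\ -0.26)$ | stable | yes | polynomial |
| $(1.38,\ -0.4)$ | stable | yes | polynomial |
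| $(1.39,\ -0.4)$ | stable | no | NP-hard |
| $(1.40,\ -0.4)$ | unit root | no | polynomial |
| $(1.41,\ -0.4)$ | explosive | no | polynomial |

## 6. Conclusion and future work

For positive diagonal impact and fixed rational coefficients, the AR(2) trading problem has been classified as polynomial or NP-hard everywhere except on $\mathcal O$. Among stable models, the convex region is exactly the polynomial region unless P = NP. Models with $u+v=1$ and explosive models remain polynomial after convexity is lost.

On $\mathcal O$, prices oscillate without damping. The problem is nonconvex there for long horizons, and we have not determined its complexity. The cases of a fixed number of factors and of nondiagonal impact also remain to be studied.

## References

Abi Jaber, E., Neuman, E., Tuschmann, S., 2024. Optimal portfolio choice with cross-impact propagators. arXiv:2403.10273.

Alfonsi, A., Klöck, F., Schied, A., 2016. Multivariate transient price impact and matrix-valued positive definite functions. *Mathematics of Operations Research* 41, 914–934.

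Alfonsi, A., Schied, A., Slynko, A., 2012. Order book resilience, price manipulation, and the positive portfolio problem. *SIAM Journal on Financial Mathematics* 3, 511–533.

Almgren, R., Chriss, N., 2000. Optimal execution of portfolio transactions. *Journal of Risk* 3, 5–39.

Berman, A., Plemmons, R.J., 1994. *Nonnegative Matrices in the Mathematical Sciences.* SIAM, Philadelphia.

Bertsimas, D., Lo, A.W., 1998. Optimal control of execution costs. *Journal of Financial Markets* 1, 1–50.

Bertsimas, D., Lo, A.W., Hummel, P., 1999. Optimal control of execution costs for portfolios. *Computing in Science & Engineering* 1, 40–53.

Blekherman, G., Dey, S.S., Dunbar, A., Kocuk, B., 2026. Copositive matrices with ordered off-diagonal entries. arXiv:2605.15970.

Chen, J., Feng, L., Peng, J., Ye, Y., 2014. Analytical results and efficient algorithm for optimal portfolio deleveraging with market impact. *Operations Research* 62, 195–206.

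Chen, Y., Xia, Y., 2026. Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731.

Curato, G., Gatheral, J., Lillo, F., 2017. Optimal execution with non-linear transient market impact. *Quantitative Finance* 17, 41–54.

Del Pia, A., Khajavirad, A., 2026. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595.

Kac, M., Murdock, W.L., Szegő, G., 1953. On the eigen-values of certain Hermitian forms. *Journal of Rational Mechanics and Analysis* 2, 767–800.

Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G., 1980. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20, 223–228.

Leclerc, B., Zelevinsky, A., 1998. Quasicommuting families of quantum Plücker coordinates. *American Mathematical Society Translations, Series 2* 181, 85–108.

Ljung, L., 1977. On positive real transfer functions and the convergence of some recursive schemes. *IEEE Transactions on Automatic Control* 22, 539–551.

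Motzkin, T.S., Straus, E.G., 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17, 533–540.

Sahni, S., 1974. Computationally related problems. *SIAM Journal on Computing* 3, 262–279.

Sauer, N., 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13, 145–147.

Scozzari, A., Tardella, F., 2008. A clique algorithm for standard quadratic programming. *Discrete Applied Mathematics* 156, 2439–2448.

Shelah, S., 1972. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics* 41, 247–261.

Singh, A., Dharmaraja, S., 2017. Optimal portfolio trading subject to stochastic dominance constraints under second-order autoregressive price dynamics. *International Transactions in Operational Research* (published online).

Yinjun-Wang, V., Udell, M., 2026. Convex modeling of price cross-impact over time. arXiv:2609.04712.

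## Appendix A

We prove Lemma 2.

**Step 1: a sufficient configuration.** Let $K=H_J$. Let $f,g$ be nonzero, nonnegative rational vectors with disjoint supports, and suppose that $K$ is positive definite on $f^\perp\cap g^\perp$. Write
$$\min\{x'Kx:\ f'x=\alpha,\ g'x=\beta\}=\sigma_{11}\alpha^2+2\sigma_{12}\alpha\beta+\sigma_{22}\beta^2 .$$
Let $z$ be the minimizer for $(\alpha,\beta)=(\sigma_{11}^{-1/2},-\sigma_{22}^{-1/2})$. We require the following.

1. $\sigma_{11},\sigma_{22}>0$ and $c:=\sigma_{12}-\sqrt{\sigma_{11}\sigma_{22}}>0$.
2. $z\ge0$ on the support of $f$, and $z\le0$ on the support of $g$.
3. $\mathbf 1'z\ne0$.

By condition 1, $K_0=K-c(fg'+gf')$ is positive semidefinite, with kernel spanned by $z$. Rescale $z$ so that $\mathbf 1'z=1$, exchanging $f$ and $g$ if the scale factor is negative. Let $z^\pm\ge0$ be its positive and negative parts. Both are nonzero, and $g'z^+=f'z^-=0$ by condition 2. Define
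$$\varphi(x)=\tfrac12(x-z^+)'K_0(x-z^+)+c\,(f'x)(g'x).$$
This function has Hessian $K$ and algebraic coefficients. It is nonnegative for $x\ge0$ and vanishes at $z^\pm$.

For $x\ge0$, write $x=z^++\tau z+y$ with $y\perp z$. Then $\|y\|=O(\sqrt{\varphi(x)})$, and
$$f'x=(1+\tau)f'z+f'y,\qquad g'x=\tau\,g'z+g'y .$$
One of these two nonnegative numbers is at most $\sqrt{\varphi(x)/c}$. Hence $\min(|\tau|,|1+\tau|)=O(\sqrt{\varphi(x)})$, which gives (3).

It remains to find such a configuration. Among the sets for which $H_J$ is strictly copositive but not positive semidefinite, choose a minimal one. Every proper principal submatrix is then positive semidefinite, and $|J|\ge2$.

**Step 2: two dates.** Suppose $J=\{0,k\}$ with $k>0$, and normalize $h(0)=1$. Then $h(k)>1$. The kernel tends to zero and has infinite support, so it is not eventually periodic. Hence there are arbitrarily large $s$ for which $a=h(s)$ and $b=h(s-k)$ differ.

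Add such a date $s$ to $J$, and take $f=e_0$ and $g=e_k$. Then
$$\sigma_{11}=1-a^2,\qquad\sigma_{22}=1-b^2,\qquad\sigma_{12}=h(k)-ab.$$
Conditions 1 and 2 hold for large $s$. Since $z_s=-az_0-bz_k$,
$$\mathbf 1'z=\sqrt{\frac{1-a}{1+a}}-\sqrt{\frac{1-b}{1+b}}\ne0 .$$

**Step 3: at least three dates.** By minimality, a vector with $x'Kx<0$ has no zero coordinate. It follows that $K$ has exactly one negative eigenvalue. It also follows that $K$ is nonsingular, since a null vector could be used to cancel a coordinate.

Thus $\{x:x'Kx<0\}=\Gamma\cup(-\Gamma)$ for an open convex cone $\Gamma$, and $\{x:x'Kx\le0\}$ is the closure of this set. The cone $\Gamma$ lies in a single open orthant. Let $J_+$ and $J_-$ be the sets of its positive and negative coordinates. Both are nonempty, by copositivity.

Take any $f,g\ge0$ whose supports are exactly $J_+$ and $J_-$, respectively. Suppose that $x\ne0$, $x'Kx\le0$, and $g'x=0$. Then $x$ or $-x$ lies in the closure of the orthant, so it vanishes on $J_-$ and is nonnegative. This contradicts strict copositivity. So $K$ is positive definite on $g^\perp$, and likewise on $f^\perp$. In particular, $\sigma_{11},\sigma_{22}>0$.

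A vector $d\in\Gamma$ has $f'd>0>g'd$ and $d'Kd<0$, which forces $c>0$. Also $z'Kz=2c(f'z)(g'z)<0$ and $f'z>0$, so $z\in\Gamma$. Conditions 1 and 2 follow.

For condition 3, put $\ell=K^{-1}\mathbf 1\ne0$. We have
$$Kz=c\big((g'z)f+(f'z)g\big),\qquad [\sigma_{ij}]^{-1}=[f\ g]'K^{-1}[f\ g].$$
Hence $f'K^{-1}f$ and $g'K^{-1}g$ are negative, and $\mathbf 1'z=0$ is equivalent to
$$\frac{\ell'f}{\sqrt{-f'K^{-1}f}}=\frac{\ell'g}{\sqrt{-g'K^{-1}g}} .$$
Suppose this holds for all admissible $f$ and $g$. Then both sides equal one constant, which is nonzero because $\ell\ne0$. Squaring shows that the principal submatrices of $K^{-1}$ on $J_+$ and on $J_-$ have rank one. One of the two sets has at least two elements, so one of these submatrices is singular.

By Jacobi's identity for complementary minors, $K_{J_-}$ or $K_{J_+}$ is then singular. But both are positive definite, being restrictions of $K$ to subspaces of $f^\perp$ and $g^\perp$. Therefore condition 3 holds for some $f,g$, and by continuity it holds for some rational $f,g$. ∎

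## Appendix B

We prove Lemma 3. Put $r=u^2$, so that
$$L_1=u,\qquad L_2=r-q,\qquad L_3=u(r-2q),\qquad L_4=r^2-3qr+q^2 .$$
By Theorem 1, there is a least $D\ge1$ for which $H_{\{0,\dots,D\}}$ is not positive semidefinite. Except in Case 3 below, we show that this matrix is strictly copositive.

**Removing an end date.** Suppose that $\xi$ is supported in $\{0,\dots,D\}$, that $\xi_0=1$, and that $\mu=H\xi$ satisfies
$$\mu_t\ge0\quad(1\le t\le D),\qquad \Delta:=\mu_0-\tfrac12\xi'H\xi>0. \tag{B.1}$$
Then $H_{\{0,\dots,D\}}$ is strictly copositive. Indeed, translate and scale a nonzero $x\ge0$ so that its first nonzero entry is $x_0=1$. The vector $x-\xi$ is supported on $\{1,\dots,D\}$, where $H$ is positive semidefinite. Therefore
$$x'Hx\ge2\mu'x-\xi'H\xi\ge2\Delta>0 .$$
This argument applies to any even kernel.

**Test vectors.** Let $\xi^\circ$ have entries $(1,-u,q)$ at dates $0,1,2$, and put $b=H\xi^\circ$. The recursion gives $b_t=0$ for $t\ge3$, and
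$$b_2=q,\qquad b_1=-up,\qquad b_0=2-q^2-pr,$$
$$b_{-1}=up(1+2q-r),\qquad b_{-2}=p\big((1+3q)r-r^2-q-q^2\big).$$
When $D\ge4$, we use $\xi_t=\xi^\circ_t+\alpha\xi^\circ_{t-1}+\gamma\xi^\circ_{t-2}$ with $\gamma>0$. Then $\mu_t=0$ for $t\ge5$ and $\mu_4=q\gamma>0$. The remaining quantities are
$$\mu_3=q\alpha-up\gamma,\qquad \mu_2=q-up\alpha+b_0\gamma,\qquad \mu_1=-up+b_0\alpha+b_{-1}\gamma,$$
$$\Delta=b_0+\alpha b_{-1}+\gamma b_{-2}-\big(1+\alpha^2+\gamma^2-u\alpha(1+\gamma)+q\gamma\big).$$

**Short horizons.** Split the matrices $G_T$ of Section 3 into their parts on symmetric and antisymmetric vectors. For $G_4$, the two $2\times2$ blocks have positive diagonals and determinants $4-r-q^2\mp2up$. Since $|u|<1+q$, both determinants exceed $2+q^2-r$. Hence
$$r\le2+q^2\quad\Longrightarrow\quad D\ge4. \tag{B.2}$$
For $G_5$, the blocks are, up to congruence,
$$\begin{pmatrix}2&-u\\-u&2-q\end{pmatrix},\qquad\begin{pmatrix}2&-u&q\\-u&2+q&-u\\q&-u&1\end{pmatrix}.$$
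Their leading minors show that $G_5$ is positive definite if
$$r<4-2q\qquad\text{and}\qquad r(3-2q)<(2+q)(2-q^2). \tag{B.3}$$

**Case 1: $u>0$.** If $r\ge4q$, both roots are positive, so all entries of $H$ are positive. Assume $r<4q$. Together with $r>8qp$, this gives $p<1/2$.

If $D\le3$, then $r>2+q^2>2q$ by (B.2). So $L_1,L_2,L_3>0$, and the matrix again has positive entries.

If $D\ge4$, take $(\alpha,\gamma)=(3u/4,\,p)$. Then $\mu_3=u(3q/4-p^2)>0$. Both $\mu_2$ and $\mu_1/u$ decrease in $r$, and evaluation at $r=4q$ gives
$$\mu_2\ge(1-2p)^2+p(1-3p+3p^2)>0,$$
$$4\mu_1/u\ge3(1-2p)^2+p(2-7p+8p^2)>0 .$$
Finally, $\Delta$ is a concave quadratic in $r$. Its values at $r=0$ and $r=4q$ are
$$pq^3\qquad\text{and}\qquad q\big(\tfrac34-3p+4p^2+5p^3\big),$$
and both are positive. Thus (B.1) holds.

In the remaining cases $u<0$. Put $r_*=\min\{2+q^2,\ q+1/q\}$.

**Case 2: $q\le1/2$.** Here $16/9\le8qp<r<(1+q)^2\le2+q^2$, so $D\ge4$. Take $(\alpha,\gamma)=(up,\,p)$. Then
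$$\mu_3=up(q-p)\ge0,\qquad \mu_1=up^2(2+3q-2r)>0,$$
$$\mu_2=1+p^2(1+q-2r)>1-p^2(1+q)(1+2q)>0 .$$
The last inequality holds because $p^2(1+q)(1+2q)$ decreases on $[1/3,1/2]$ and equals $80/81$ at $q=1/3$. Moreover,
$$\Delta=pq^3+p^2r(2+5q-2r)>0,$$
since $2+5q-2r>q(1-2q)\ge0$. Thus (B.1) holds.

**Case 3: $q>1/2$ and $r>r_*$.** We use even dates only, that is, the kernel $h_e(t)=h(2t)$. Put $\beta=r-2q$, which is positive because $r_*>2$. Then
$$\sum_{t\ge0}L_{2t}z^t=\frac{1+qz}{1-\beta z+q^2z^2}.$$
The Fourier series of $h_e$ is twice the real part of this function at $z=e^{i\omega}$. With $c=\cos\omega$, it has the sign of
$$2q^2c^2+(q+q^3-\beta)c+1-q^2-q\beta .$$
If $r>q+1/q$, this expression is negative at $c=0$. If $r>2+q^2$, its value at $c=1/2$ is less than $-qp^2/2$. So there is a least $D_e$ for which the matrix of $h_e$ on $\{0,\dots,D_e\}$ is not positive semidefinite. We show that this matrix is strictly copositive.

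If $r\ge4q$, both roots are negative and every $L_{2t}$ is positive. If $D_e=1$, the entries are positive because $L_2>0$.

Assume therefore that $D_e\ge2$ and $r<4q$, so that $0<\beta<2q$. Then $q^2>1/3$, since $q^2\le1/3$ would give $r_*\ge4q$. Apply (B.1) to the kernel $h_e$ with $\xi=(1,-\beta,q^2)$. We obtain $\mu_t=0$ for $t\ge3$, $\mu_2=q^2$, and
$$\mu_1=q+q^3-(1-q^2)\beta>q(3q^2-1)>0,$$
$$\Delta=1-q^4+q^3\beta-(1-q^2)\beta^2 .$$
The last expression is concave in $\beta$. It equals $1-q^4>0$ at $\beta=0$ and $1-4q^2+5q^4>0$ at $\beta=2q$. Thus (B.1) holds, and we take $J=\{0,2,\dots,2D_e\}$.

**Case 4: $1/2<q\le2/3$ and $1+q+q^2\le r\le r_*$.** By (B.2), $D\ge4$. Take $(\alpha,\gamma)=(up,\,q)$. Then $\mu_3=0$, and
$$\mu_1=up(1+q+q^2-r)\ge0,\qquad \mu_2=3q-q^3-pr>q^2+2q-1>0,$$
$$\Delta=pr(4q+q^2-r)+1-4q^2+q^4 .$$
Since $\Delta$ is concave in $r$, it suffices to check it at the lower bound for $r$ and at one upper bound.

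- At $r=1+q+q^2$, it equals $q(3-4q+q^2-2q^3)\ge q(\frac13-\frac4{27})>0$.
- For $q\le1/\sqrt3$, use the upper bound $r=2+q^2$. There $\Delta=-3+12q-14q^2+6q^3-3q^4$. This is concave in $q$, with values $1/16$ at $q=1/2$ and $14/\sqrt3-8>0$ at $q=1/\sqrt3$.
- For $q\ge1/\sqrt3$, use the upper bound $r=7/3>q+1/q$. There $\Delta$ is again concave in $q$, with values $14/\sqrt3-8$ at $q=1/\sqrt3$ and $2/81$ at $q=2/3$.

Thus (B.1) holds.

**Case 5: $q>1/2$, $r\le r_*$, and either $q>2/3$ or $r<1+q+q^2$.** If $q>2/3$, then $p(r-1-q)\le p^2/q<1/6$. Otherwise $p(r-1-q)<pq^2\le4/27<1/6$. In both situations,
$$b_0=1-p(r-1-q)>\tfrac56,\qquad r<\tfrac{13}6,\qquad r\le q+1/q<4-2q .$$
The function $(2+q)(2-q^2)-\frac{13}6(3-2q)$ is concave on $[1/2,1]$ and positive at both ends. Hence (B.3) holds.

Let $x\ge0$ be nonzero and supported in $\{0,\dots,D\}$. Translate it so that its first and last nonzero entries are at dates $0$ and $d\le D$. If $d\le4$, then $x'Hx>0$ by (B.3).

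If $d\ge5$, reflect and scale so that $x_d\ge x_0=1$. Put $\zeta_t=\xi^\circ_t+\frac12\xi^\circ_{d-t}$. The two terms are $H$-orthogonal because $b_t=0$ for $t\ge3$. Since $(\xi^\circ)'H\xi^\circ=2$, we get $\zeta'H\zeta=5/2$. Also $b_1,b_2>0$, so $x'H\zeta\ge\frac32b_0$. The vector $x-\zeta$ is supported in $\{1,\dots,D\}$, and therefore
$$x'Hx\ge2x'H\zeta-\zeta'H\zeta\ge3b_0-\tfrac52>0 .$$

The five cases cover all pairs in the statement, and Lemma 3 is proved. ∎
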